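\documentclass[10pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\hE}{\widehat{\mathbb E}}
\newcommand{\cC}{\mathcal C}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cO}{\mathcal O}
\newcommand{\fP}{\mathfrak P}
\newcommand{\fK}{\mathfrak K}
\newcommand{\eps}{\varepsilon}
\newcommand{\hpsi}{\widehat\psi}
\newcommand{\hPsi}{\widehat\Psi}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{A Short Proof for Aggregated Domain Generalization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In aggregated domain generalization, a learner sees data pooled from $N$ domains and is not told which domain each point came from. Thomas, Mahajan, Pentland and Dubey replace the unknown domain embeddings by the means of $K$ clusters, and bound the resulting generalization error. We give a short, self-contained proof of their theorem in two steps: (a) Jensen's inequality compares both kinds of embedding with one fixed vector, and (b) one concentration bound over the $N$ domains handles all the sampling. The proof applies to every clustering algorithm, does not use their hypothesis on bad neighbors, and removes one of their three error terms. It uses their clustering assumption as formally stated, which is very restrictive. We show that the theorem becomes false under the natural weakening of that assumption, and that our argument then gives a corrected bound.
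\end{abstract}

\section{Introduction}

In \emph{domain generalization}, a predictor is trained on samples from several random domains and evaluated on a new one~\cite{bls}. A \emph{domain-adaptive} predictor receives, along with its input, the mean feature vector of the input's domain~\cite{dubey}. If the training data are \emph{aggregated}, these means cannot be computed. Thomas et al.~\cite{thomas} therefore cluster the features into $K$ \emph{pseudo-domains} and use the cluster means. Their main theorem bounds the gap between the training error with cluster means and the expected risk with the true domain means.

Their proof splits this gap into four differences. It involves three systems of optimal centroids, a two-level concentration lemma, a lemma comparing two clusterings, and a generalization theorem imported from~\cite{bls}. We observe that the clusterings never have to be compared. A domain mean and a cluster mean are both averages of the same features, and averaging cannot increase the mean distance to a fixed point. Our contributions are the following.
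\begin{itemize}
\item We prove the theorem of~\cite{thomas} under its formal hypotheses, with explicit constants and simultaneously for all partitions of the training set. The whole proof is in Appendix~\ref{app:main}, and the only result it cites is McDiarmid's inequality.
\item We examine other readings of the hypotheses. The same argument proves the informal version with one centroid per domain, and a bound that needs neither of the two assumptions. A counterexample shows that the original bound fails if the clustering assumption is weakened to a matching of centroids. The main proof needs none of this.
\end{itemize}

\section{Related Work}

\noindent\textbf{Domain Generalization.} The sampling model and the use of kernel mean embeddings are due to Blanchard et al.~\cite{bls}, with extensions in~\cite{deshmukh,dubey}. Exchanging one embedding for another at a Lipschitz cost is part of the analysis in both~\cite{bls} and~\cite{thomas}. Sampling is often treated separately within and across domains, as recently in~\cite{wang}. We follow instead Blanchard et al.~\cite[Section 3.3]{marginal}, who regard each domain as one observation and use convexity to reduce to one point per domain. Our Lemma~\ref{lem:sampling} is their argument with one extra summand. Its other ingredients are the Rademacher bound for kernel classes~\cite{bm} and the contraction principle~\cite{lt}, proved one sign at a time as in~\cite{mz}.

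\smallskip
\noindent\textbf{Pseudo-Domains.} Clustering is also used to recover latent domains in~\cite{matsuura,guide}. We know of no proof of the theorem of~\cite{thomas} besides the original one. The bad-neighbor probability in that paper is one minus a population Rand index. Unrelated clusterings with many cells are known to have a Rand index close to one~\cite{fm}, and our counterexample builds on this fact. We also use the folklore fact that replacing a cluster's center by its mean at most doubles the sum of distances.

\section{Approach}
\label{sec:approach}

Domains $D_1,\dots,D_N$ are drawn independently from a law $\fP$. Each is a distribution on $\mathcal X\times[-1,1]$, with $\mathcal X$ compact, and supplies $n$ independent points $(x_{ij},y_{ij})$. Thus the \emph{blocks} $S_i=(D_i,(x_{ij},y_{ij})_{j\le n})$ are i.i.d. For a function of $(D,x,y)$, we write $\E$ for its mean under $D\sim\fP$, $(x,y)\sim D$, and $\hE$ for its average over the $nN$ triples $(D_i,x_{ij},y_{ij})$. As in the analysis of~\cite{thomas}, the feature map $\phi$ is fixed and takes values in the Euclidean unit ball $\mathbb B\subset\mathbb R^d$. We make the usual measurability assumptions.

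\smallskip
\noindent\textbf{Embeddings.} The embedding of a domain is $\Psi_D=\E_{x\sim D}\,\phi(x)$. The learner partitions the training points into pseudo-domains, and gives each point $x$ the mean $\hpsi_x$ of $\phi$ over the pseudo-domain containing it. We call
\[
m=\hE\norm{\hpsi_x-\Psi_D}
\]
the \emph{mismatch} of the partition.

\smallskip
\noindent\textbf{Averaging.} Jensen's inequality, applied in each domain and in each pseudo-domain, gives for every vector $c$
\begin{equation}
\label{eq:jensen}
\E\norm{\Psi_D-c}\le\E\norm{\phi(x)-c},
\qquad
\hE\norm{\hpsi_x-c}\le\hE\norm{\phi(x)-c}.
\end{equation}
The right-hand sides do not involve the partition. We can therefore bound $m$ by an average over independent blocks, however the partition depends on the data.

\section{Theoretical Guarantees}
\label{sec:theory}

\noindent\textbf{Background.} The loss $\ell\ge0$ is $L_\ell$-Lipschitz in its first argument, and $\ell(0,\cdot)$ is bounded.\footnote{This is automatic if $\ell$ is Lipschitz in both arguments. It is also required by the result of~\cite{bls} that~\cite{thomas} invokes.} The class $\cF$ is the ball of radius $R$ in the reproducing kernel Hilbert space of the product kernel $\kappa((x,u),(x',u'))=k_X(x,x')\,\fK(u,u')$. Here $k_X\le B_k^2$, $\fK\le B_\fK^2$, and the feature map $\Phi_\fK$ of $\fK$ is $L_\fK$-Lipschitz on $\mathbb B$ (the ``1-H\"older assumption'' of~\cite{thomas}). The appendix of~\cite{thomas} also allows composite kernels, which we treat in Appendix~\ref{app:kernels}.

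Put $B=B_kB_\fK$, $M=\sup_y\ell(0,y)+L_\ell RB$ and $A=L_\ell RB_kL_\fK$. The feature map of $\kappa$ is the tensor product of those of its factors. By Cauchy--Schwarz, every $f\in\cF$ therefore has losses in $[0,M]$ and satisfies
\begin{equation}
\label{eq:lip}
|\ell(f(x,u),y)-\ell(f(x,u'),y)|\le A\norm{u-u'}\qquad(u,u'\in\mathbb B).
\end{equation}
The generalization error is $\cE_f=|L(f,\Psi)-\widehat L_N(f,\hPsi)|$, where
\[
L(f,\Psi)=\E\,\ell(f(x,\Psi_D),y),\qquad
\widehat L_N(f,\hPsi)=\hE\,\ell(f(x,\hpsi_x),y).
\]

\noindent\textbf{Results.} For $\Theta\in\mathbb B^K$, let $\cC(\Theta)=\E\min_k\norm{\phi(x)-\Theta_k}$, and define $\widehat\cC$ likewise with $\hE$. Let $\Psi_\star=(\psi^\star_k)$ be a fixed minimizer of $\cC$, let $\hPsi_\star=(\hpsi^\star_k)$ minimize $\widehat\cC$, and let $\widetilde\Psi_\star$ minimize $\E\min_k\norm{\Psi_D-\Theta_k}$. Each system of centroids divides $\mathbb B$ into nearest-centroid \emph{cells}, with ties broken by index. Two independent draws $(x,D)$ and $(x',D')$ are \emph{bad neighbors} if exactly one of the following holds: $\phi(x),\phi(x')$ share a cell of $\Psi_\star$, or $\Psi_D,\Psi_{D'}$ share a cell of $\widetilde\Psi_\star$. Let $\mathbb P_0$ be the probability of this event, and let $\sigma_\fP^2=\E\norm{\phi(x)}^2$.

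Fix $n,N,K$ and $\delta\in(0,1)$. The following are the formal assumptions of~\cite[Appendix B]{thomas}, with the constants named.

\begin{assumption}[$d_\star$-Expressivity]
\label{ass:one}
$\cC(\Psi_\star)\le C_1K^{-1/d_\star}$ and $\mathbb P_0\le C_1\sigma_\fP K^{-1/d_\star}$.
\end{assumption}

\begin{assumption}[Cluster Sampling Approximation]
\label{ass:two}
With probability at least $1-\delta$,
\[
\max_{k,k'\in[K]}\norm{\psi^\star_k-\hpsi^\star_{k'}}\le\eps:=C_2\sqrt{\frac{\log(nKN/\delta)}{nN}}.
\]
\end{assumption}

Our bounds share the sampling term
\[
\rho=\frac{2L_\ell RB}{\sqrt N}+(M+6A)\sqrt{\frac{\log(2/\delta)}{2N}}.
\]

\begin{theorem}
\label{thm:main}
Under Assumptions~\ref{ass:one} and~\ref{ass:two}, with probability at least $1-\delta$, every partition of the training points satisfies
\begin{equation}
\label{eq:explicit}
\sup_{f\in\cF}\cE_f\le2A\bigl(\cC(\Psi_\star)+\eps\bigr)+\rho.
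\end{equation}
In particular,
\begin{equation}
\label{eq:rate}
\sup_{f\in\cF}\cE_f=\cO\left(K^{-1/d_\star}+\sqrt{\frac{\log(KN/\delta)}{n}}+\sqrt{\frac{\log(nKN/\delta)}{N}}\right),
\end{equation}
and the middle term may be omitted. The implied constant depends only on $A$, $M$, $C_1$ and $C_2$.
\end{theorem}

\begin{remark}[Discussion]
The bound~\eqref{eq:rate} is Theorem~1 of~\cite{thomas}. The appendix there restates it with an exponent $1/(pd_\star)$ and a summand $\Delta$, without defining $p$ or $\Delta$. We obtain $p=1$ and $\Delta=0$. We do not use the condition on $\mathbb P_0$.

Assumption~\ref{ass:two} is strong. Its maximum runs over \emph{all} pairs $(k,k')$, so it confines $\Psi_\star$ to a ball of radius $\eps$. If it were imposed for all sample sizes, the optimal centroids would coincide. Our proof relies on the all-pairs form. So does the original, which compares the centroids nearest to a given point in $\Psi_\star$ and in $\hPsi_\star$, whatever their indices. Proposition~\ref{prop:false} shows that no proof could make do with matched pairs.
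\end{remark}

We prove Theorem~\ref{thm:main} in Appendix~\ref{app:main}.

\section{Ablation Studies}
\label{sec:ablations}

We now vary the hypotheses; the proofs are in Appendix~\ref{app:ablations}. The \emph{matched version} of Assumption~\ref{ass:two} asks only that, with probability at least $1-\delta$, some numbering of $\hPsi_\star$ satisfies $\max_k\norm{\psi^\star_k-\hpsi^\star_k}\le\eps$.

\smallskip
\noindent\textbf{One Centroid per Domain.} The main text of~\cite{thomas} writes the training error with one embedding per domain, and describes expressivity informally as\footnote{The exponent is printed there as $-d_\star$, which for $d_\star\ge1$ implies~\eqref{eq:informal}.}
\begin{equation}
\label{eq:informal}
\min_k\norm{\Psi_D-\psi^\star_k}\le C_1K^{-1/d_\star}\quad\text{for every domain }D.
\end{equation}
Under this reading the matched version suffices for the rate~\eqref{eq:rate}, although assigning the centroids requires domain labels.

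\begin{proposition}
\label{prop:domain}
Assume~\eqref{eq:informal} and the matched version. For $x$ in the $i$th domain, take $\hpsi_x$ to be the member of $\hPsi_\star$ nearest to $\bar\phi_i=\frac1n\sum_j\phi(x_{ij})$, or the one nearest to $\Psi_{D_i}$. With probability at least $1-2\delta$,
\[
\sup_{f\in\cF}\cE_f\le A\bigl(C_1K^{-1/d_\star}+\eps+2/\sqrt n\bigr)+\rho.
\]
\end{proposition}

\noindent\textbf{Removing the Assumptions.} We return to the pseudo-domains of Section~\ref{sec:approach}. In general, one pays for the spread of the features within a domain, $s=\E\norm{\phi(x)-\Psi_D}$.

\begin{proposition}
\label{prop:free}
Let the pseudo-domains be the cells of $\hPsi_\star$. Without Assumption~\ref{ass:one} or~\ref{ass:two}, with probability at least $1-\delta$,
\[
\sup_{f\in\cF}\cE_f\le A\bigl(2\,\cC(\Psi_\star)+s\bigr)+\rho.
\]
\end{proposition}

Lemma~2 of~\cite{thomas} asserts that the mean distance from $\Psi_D$ to the member of $\Psi_\star$ nearest to $\phi(x)$ is $\cO(K^{-1/d_\star})$. That distance differs from $s$ by at most $\cC(\Psi_\star)$. Hence Proposition~\ref{prop:free} gives~\eqref{eq:rate} under any strengthening of Assumption~\ref{ass:one} that makes this lemma valid, with no need for Assumption~\ref{ass:two}.

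\smallskip
\noindent\textbf{Weakening to Matched Centroids.} Assumption~\ref{ass:one} and the matched version do not control $s$, and they do not imply~\eqref{eq:rate}.

\begin{proposition}
\label{prop:false}
Let the pseudo-domains be the cells of $\hPsi_\star$. There are a loss, a product kernel and a function $f$ of norm one with the following property. In each case below, Assumption~\ref{ass:one} and~\eqref{eq:informal} hold with $d_\star=1$ and $C_1=5$, the matched version holds with $C_2=1$, and yet $\cE_f\ge1/10$ with probability at least $1-e^{-N/5000}$.
\begin{enumerate}
\item[(a)] Any $K\ge81$ and any $n,N,\delta$, for a law $\fP$ depending only on $K$ and a suitable choice of minimizer $\hPsi_\star$.
\item[(b)] Any $K=3^q\ge81$ with $q$ an integer, any $n,\delta$ and any $N\ge2K^2\log(4K/\delta)$, for one fixed law $\fP$.
\end{enumerate}
\end{proposition}

With $\delta=1/4$ and $n=N=K^3\to\infty$, the right side of~\eqref{eq:rate} tends to zero while this error does not. By (b), allowing the constant to depend on $\fP$ does not help. The examples have $s\ge1/9$, so they also show that Lemma~2 of~\cite{thomas} does not follow from Assumption~\ref{ass:one}. Its proof writes a centroid as an integral over a cell without dividing by the probability of the cell.

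\section{Discussion and Conclusion}

The guarantee of~\cite{thomas} follows from the averaging inequalities~\eqref{eq:jensen} and a standard bound for $N$ independent observations. Its formal hypotheses are strong enough that the choice of clustering plays no role. For features that are more spread out, Proposition~\ref{prop:free} is the more useful statement. Adding clusters reduces the cost $\cC(\Psi_\star)$, while the spread $s$ can only be reduced by choosing better features.

\appendix

\section{Proof of Theorem~\ref{thm:main}}
\label{app:main}

We use McDiarmid's inequality~\cite{mcd}: if $V$ is a function of $N$ independent variables, and changing any one of them changes $V$ by at most $a/N$, then $\mathbb P(V>\E V+t)\le e^{-2Nt^2/a^2}$ for $t>0$.

Write $g_f(D,x,y)=\ell(f(x,\Psi_D),y)$ and $U=\sup_{f\in\cF}|\E g_f-\hE g_f|$. By~\eqref{eq:lip},
\begin{equation}
\label{eq:split}
\sup_{f\in\cF}\cE_f\le U+Am.
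\end{equation}

\begin{lemma}
\label{lem:sampling}
Let $h$ be a fixed function of a block, with values in $[0,6]$, and let $\bar h=\frac1N\sum_ih(S_i)$. With probability at least $1-\delta$, we have $U+A\bar h\le A\,\E h+\rho$.
\end{lemma}

\begin{proof}
Let $U_\pm=\sup_f\pm(\E g_f-\hE g_f)$, so that $U=\max(U_+,U_-)$. For each fixed $j$, the $N$ triples $(D_i,x_{ij},y_{ij})$ are i.i.d., and $\hE$ is the mean of these $n$ identically distributed sample averages. By convexity of the supremum, it suffices to bound $\E U_+$ when $n=1$. In that case write $Z_i=(D_i,x_{i1},y_{i1})$ and $z_i=(x_{i1},\Psi_{D_i})$. With independent copies $Z_i'$ and independent uniform signs $\xi_i$,
\begin{align*}
N\,\E U_+&\le\E\sup_f\sum_i\xi_i\bigl(g_f(Z_i')-g_f(Z_i)\bigr)
\le2\,\E\sup_f\sum_i\xi_ig_f(Z_i)\\
&\le2L_\ell\,\E\sup_f\sum_i\xi_if(z_i)
=2L_\ell R\;\E\Bigl\lVert\sum_i\xi_i\kappa(z_i,\cdot)\Bigr\rVert
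\le2L_\ell RB\sqrt N.
\end{align*}
The first step uses Jensen's inequality and the symmetry between $Z_i$ and $Z_i'$. The last holds because the squared norm has mean at most $NB^2$. For the third, replace $g_f(Z_i)$ by $L_\ell f(z_i)$ one index at a time. If $T(f)$ is the sum of the other terms, the average of the supremum over $\xi_i$ is
\[
\tfrac12\sup_{f,f'}\bigl[T(f)+T(f')+g_f(Z_i)-g_{f'}(Z_i)\bigr]
\le\tfrac12\sup_{f,f'}\bigl[T(f)+T(f')+L_\ell|f(z_i)-f'(z_i)|\bigr].
\]
By symmetry in $f,f'$ the absolute value can be dropped, which gives the same average after the replacement. The bound for $\E U_-$ follows by using $-g_f$.

Changing one block changes $U_\pm+A\bar h$ by at most $(M+6A)/N$. Now apply McDiarmid's inequality to each sign, with failure probability $\delta/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The event in Assumption~\ref{ass:two} is nonempty, so some vector in $\mathbb B$ lies within $\eps$ of every $\psi^\star_k$. Fix such a vector $c$; it does not depend on the sample. By the triangle inequality,
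\begin{equation}
\label{eq:r}
r:=\E\norm{\phi(x)-c}\le\cC(\Psi_\star)+\eps.
\end{equation}
Let
\[
h(S_i)=\norm{\Psi_{D_i}-c}+\frac1n\sum_{j=1}^n\norm{\phi(x_{ij})-c}\in[0,4].
\]
The first inequality in~\eqref{eq:jensen} gives $\E h\le2r$. The second gives, for every partition,
\[
m\le\hE\norm{\Psi_D-c}+\hE\norm{\hpsi_x-c}\le\bar h.
\]
By~\eqref{eq:split} and Lemma~\ref{lem:sampling}, $\sup_f\cE_f\le2Ar+\rho$ with probability at least $1-\delta$. This proves~\eqref{eq:explicit}.

If $K\ge2$, both $\eps$ and $\rho$ are $\cO(\sqrt{\log(nKN/\delta)/N})$, so Assumption~\ref{ass:one} gives~\eqref{eq:rate} without its middle term. If $K=1$, the same conclusion follows from $\cE_f\le M$.
\end{proof}

\section{Proofs for Section~\ref{sec:ablations}}
\label{app:ablations}

\begin{proof}[Proof of Proposition~\ref{prop:domain}]
On the matching event, some member of $\hPsi_\star$ is within $C_1K^{-1/d_\star}+\eps$ of $\Psi_{D_i}$. Choosing instead the member nearest to $\bar\phi_i$ adds at most $h(S_i):=2\norm{\bar\phi_i-\Psi_{D_i}}\le4$ to this distance. Hence $m\le C_1K^{-1/d_\star}+\eps+\bar h$. Since $\E\norm{\bar\phi_i-\Psi_{D_i}}^2\le1/n$, we have $\E h\le2/\sqrt n$. Apply Lemma~\ref{lem:sampling} and~\eqref{eq:split}, which holds for any choice of $\hpsi_x\in\mathbb B$.
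\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:free}]
Let $\theta_x$ be the member of $\hPsi_\star$ whose cell contains $\phi(x)$. Jensen's inequality in each cell gives $\hE\norm{\hpsi_x-\theta_x}\le\hE\norm{\phi(x)-\theta_x}=\widehat\cC(\hPsi_\star)$. Therefore
\begin{equation}
\label{eq:two}
\hE\norm{\hpsi_x-\phi(x)}\le2\,\widehat\cC(\hPsi_\star)\le2\,\widehat\cC(\Psi_\star).
\end{equation}
Thus $m\le\bar h$, where $h\le6$ is the block average of $2\min_k\norm{\phi(x)-\psi^\star_k}+\norm{\phi(x)-\Psi_D}$. Its mean is $2\,\cC(\Psi_\star)+s$. Apply~\eqref{eq:split} and Lemma~\ref{lem:sampling}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:false}]
Take $\mathcal X=[-1,1]$, $\phi(x)=x$, $y=-1$ and $\ell(a,y)=|a-y|$. (For larger $d$, pad $\phi$ with zeros.) Let $k_X(x,x')=e^{xx'}$ and $\fK(u,u')=e^{uu'}$. Then $f(x,u)=xu$ has norm one, and its loss is $1+xu$.

Below we choose a symmetric law $\nu$ with variance $v\ge1/6$, and an odd function $b$ with $|b|\le1$ and $\lambda:=\int xb(x)\,d\nu\in(0,1/3]$. To draw a domain, sample $t\sim\nu$ and give $x$ the density $1+tb(x)$ with respect to $\nu$. Then $x$ has marginal law $\nu$ and $\Psi_D=\lambda t$, so $s\ge(1-\lambda)\E|x|\ge1/9$. We will verify the matched version and the following property:
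\begin{quote}
$(*)$ The optimal centroids for $\nu$ on the real line are unique, and their cells have mass $1/K$. Every possible value of $x$ or $\Psi_D$ is within $1/K$ of one of them.
\end{quote}
Given $(*)$, scaling shows that $\widetilde\Psi_\star=\lambda\Psi_\star$, and its cells also have probability $1/K$. Bad neighbors share a cell in one of the two clusterings, so $\mathbb P_0\le2/K\le5\sigma_\fP/K$. Thus Assumption~\ref{ass:one} and~\eqref{eq:informal} hold. On the other hand, by~\eqref{eq:two},
\[
L(f,\Psi)=1+\E\Psi_D^2=1+\lambda^2v,\qquad
\widehat L_N(f,\hPsi)=1+\hE[x\hpsi_x]\ge1+\hE x^2-2/K.
\]
McDiarmid's inequality gives $\hE x^2\ge v-1/100$ with probability at least $1-e^{-N/5000}$. On this event $\cE_f\ge\frac89\cdot\frac16-\frac1{100}-\frac2{81}>\frac1{10}$.

\smallskip
\emph{Case (a).} Let $\nu$ be uniform on $G=\{-1+(2k-1)/K:k\in[K]\}$, and let $b(x)=x$. Then $\lambda=v=(1-K^{-2})/3$. The set $G$ has zero population cost, which gives $(*)$. It also has zero cost on every sample, so we may take $\hPsi_\star=\Psi_\star=G$.

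\smallskip
\emph{Case (b).} Put $\gamma=1/100$. Let $\nu$ be the law of $x=\frac12\sum_{j\ge0}a_j\gamma^j$, with independent uniform digits $a_j\in\{-1,0,1\}$, and let $b(x)=3\gamma a_0$. Then $v\ge1/6$ and $\lambda=\gamma$, and $\Psi_D=\gamma t$ lies in the support of $\nu$. Since $\nu([0,\gamma^j/(2-2\gamma)])=3^{-j}/2$ for $j\ge0$, we have
\begin{equation}
\label{eq:median}
\nu([0,u])\ge u/4\qquad(0\le u\le1).
\end{equation}
Fixing the first $q$ digits cuts the support into $K$ \emph{pieces} of mass $1/K$. Their convex hulls have length $w=\gamma^q/(1-\gamma)\le1/K$ and are more than $48w$ apart.

Consider any law on this support that gives each piece a mass in $[1/(2K),2/K]$. We claim that its optimal centroids consist of one median from each piece. Enlarge each hull by $20w$ on both sides. If $e$ of these disjoint intervals contain no centroid, then at most $e$ contain several. Compare costs with the choice of medians. A piece with no centroid costs at least $19w/(2K)$ more, and a piece with several saves at most $2w/K$. A piece with exactly one saves nothing, since its points pay at least their distance to the projection of that centroid onto the hull. So an optimum has $e=0$, and each centroid must then be a median of its piece.

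By~\eqref{eq:median} and symmetry, the center of each piece is its unique median under $\nu$. This proves $(*)$. For the sample, McDiarmid's inequality shows that all pieces have empirical mass within $1/(2K)$ of $1/K$, except with probability $2Ke^{-N/(2K^2)}\le\delta/2$. The claim then applies to $\hPsi_\star$. Conditionally on the domains and on which piece contains each point, the points in a piece are i.i.d.\ from a translate of $\nu$ scaled by $\gamma^q$. There are at least $nN/(2K)$ of them. Apply~\eqref{eq:median} and McDiarmid's inequality to the fraction lying more than $\gamma^qu$ to either side of the center. Every sample median of the piece is then within $\gamma^qu$ of the center, except with probability $2e^{-nNu^2/(16K)}$; for $u>1$ this is trivial. Take $u=4\sqrt{K\log(4K/\delta)/(nN)}$. These failure probabilities sum to $\delta/2$, and $\gamma^qu\le\eps$ because $4\gamma^q\sqrt K\le1$ and $nN\ge4$.
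\end{proof}

\section{Details for Composite Kernels}
\label{app:kernels}

The appendix of~\cite{thomas} allows a positive semidefinite kernel $\kappa=f_\kappa(\fK,k_X)$, where $f_\kappa$ is Lipschitz, with constant $L_P$ in its first argument. We show that~\eqref{eq:rate} still holds, with a constant that may now depend on $d$ and $d_\star$. Such a kernel is bounded, so Lemma~\ref{lem:sampling} applies, and
\[
\norm{\kappa((x,u),\cdot)-\kappa((x,u'),\cdot)}^2
\le L_P\bigl(|\fK(u,u)-\fK(u,u')|+|\fK(u',u')-\fK(u,u')|\bigr).
\]
If $\fK(u,u)$ is constant, as for a Gaussian kernel, the right side equals $L_P\norm{\Phi_\fK(u)-\Phi_\fK(u')}^2$. Then~\eqref{eq:lip} holds with $A=L_\ell RL_\fK\sqrt{L_P}$, and nothing changes.

In general the right side is at most $2L_PB_\fK L_\fK\norm{u-u'}$, so~\eqref{eq:split} becomes $\sup_f\cE_f\le U+\cO(\sqrt m)$. We may assume $K\ge2$. Keep $c$, $r$ and $h$ from the proof of Theorem~\ref{thm:main}. Since $e^t\le1+2t$ on $[0,1]$, we have $\E e^{N\bar h/4}\le e^{Nr}$. By Markov's inequality, $m\le\bar h\le4r+4\log(2/\delta)/N$ with probability at least $1-\delta/2$. Bounding $U$ by Lemma~\ref{lem:sampling} with $A=0$, we obtain, with probability at least $1-\delta$,
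\[
\sup_f\cE_f=\cO\Bigl(\sqrt r+\sqrt{\log(4/\delta)/N}\Bigr).
\]
Moreover, $\sqrt\eps=\cO\bigl(n^{-1/2}+\sqrt{\log(nKN/\delta)/N}\bigr)$ by the arithmetic--geometric mean inequality. With~\eqref{eq:r}, this gives~\eqref{eq:rate} with exponent $1/(2d_\star)$ and a constant independent of $d$.

For the exponent $1/d_\star$, it suffices to show that $r\le8(17^d+1)\eps+2^{1-K}$. Let $t\ge4\eps$. By comparing volumes, the shell $\{u\in\mathbb B:t<\norm{u-c}\le2t\}$ is covered by at most $17^d$ balls of radius $t/4$ centered in the shell. Deleting the centroid of $\Psi_\star$ with the least probable cell raises the cost by at most $2\eps/K$. Reinserting it at the center of one of these balls saves at least $t-\eps-t/4\ge t/2$ at each point of the shell in that ball. By optimality, the shell has probability at most $4\cdot17^d\eps/(Kt)$, and so contributes at most $8\cdot17^d\eps/K$ to $r$. Sum over those $t\in\{1,\frac12,\dots,2^{1-K}\}$ with $t\ge4\eps$. All remaining points are within $8\eps+2^{1-K}$ of $c$, which proves the bound on $r$.

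\end{document}
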